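# Superpolynomial Waiting Costs and the Stability of Re-optimization in Dynamic Pickup and Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fleets are often dispatched by re-optimization: compute routes that minimize the sum of a cost $f$ of each known task's time in the system, follow them for a while, and compute again. We determine which costs make this method stable. We consider pickup and delivery with Poisson arrivals, any finite heterogeneous fleet, bounded and possibly asymmetric travel times, bounded handling times known on arrival, and exact optimization. The costs are increasing, convex, log-concave and continuously differentiable, and have a growth exponent $p_f=\lim_{w\to\infty} wf'(w)/f(w)$. Within this class, re-optimization is stable in every system with load factor below one if and only if $p_f=\infty$. In particular, every exponential cost is stable under every re-planning rule that does not leave the fleet idle for more than a bounded time, with no knowledge of the demand. In contrast, every fixed $p$-norm fails on some single-vehicle system. Event-triggered re-planning fails on a directed road network at any prescribed positive load, and batch re-planning fails between two stations on a line at some load below one.

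**Index Terms:** dynamic vehicle routing, pickup and delivery, receding-horizon planning, stability.

## I. Introduction

In dynamic pickup and delivery, requests to move goods or passengers appear over time and a fleet must be routed to serve them. Examples include ride pooling, courier services and warehouse transport. A standard method, going back at least to Psaraftis [2] and used at city scale in [3], is *re-optimization*. The dispatcher solves the static problem for the tasks it knows, ignores future arrivals, and solves the problem again when the situation changes.

The basic requirement on such a policy is *stability*: the expected number of outstanding tasks should stay bounded. Each system has a load factor $\rho$, the time needed to serve one time unit's worth of demand when routing is as efficient as possible. No policy is stable when $\rho>1$, and one would like stability whenever $\rho<1$. A policy that optimizes waiting times may not achieve this, because it spends vehicle time on helping the tasks it can see.

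Botros, Gilhuly, Wilde, Sadeghi, Alonso-Mora and Smith [1] proposed minimizing the $p$-norm of accumulated waiting times and re-planning after a fraction $\eta$ of each tour. They gave a stability theorem for one vehicle serving on-site tasks in the plane. They noted that the event-triggered quadratic policy of [4] has no such guarantee. They also asked whether the $p$-norm carries over to pickup and delivery, where the fleet problem does not split into single-vehicle problems.

In this paper we show that no fixed $p$ carries over, and we identify the costs that do. The dividing line is superpolynomial growth. For instance, $w^p$ can be unstable, whereas $w^pe^{\gamma w}$ is stable in every system of our model with $\rho<1$, however small $\gamma>0$ is.

**Related Work:** Classical stable policies for dynamic vehicle routing serve batches of tasks along shortest tours [5], [6]. Treleaven, Pavone and Frazzoli [7] found the stability condition for Euclidean pickup and delivery with unit capacity. These results are built on minimizing tour length, and do not cover policies that minimize waiting costs.

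Hauptmeier, Krumke and Rambau [8] studied dial-a-ride with adversarial requests under a load restriction. They showed that finishing each shortest tour keeps waiting times bounded, while re-planning at each arrival can postpone a request indefinitely. Our negative results concern Poisson demand and costs that penalize postponement, and they show that the backlog grows linearly. Instability at arbitrarily low load is known in a different setting, FIFO queueing networks [9].

Predictive controllers for mobility on demand have been shown to clear a backlog when there are no new arrivals [10]. Throughput has been studied for predictive controllers with objectives built from finitely many queue lengths [11], [12], and exponential weights appear in wireless scheduling [13]. Our setting allows a continuum of task types, shared rides and arbitrary re-planning times. One step of our proof bounds the optimal cost-to-go in terms of the running cost. That idea comes from the analysis of predictive control without terminal constraints [14], [15].

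**Contributions:** All results are for the model of Section II and the cost class of Section III.

1. Every cost with $p_f=\infty$ is stable in every system with $\rho<1$, under every re-planning rule, and the backlog has an exponential tail (Theorem 1). For a given system, a sufficiently large finite exponent also suffices.
2. Every cost with $p_f<\infty$ is unstable on some system under event-triggered re-planning, at any prescribed load (Theorem 2).
3. Every such cost is unstable on some system with $\rho<1$ under the batch rule of [1], for any prescribed $\eta$ (Theorem 3).

Together these give an exact characterization (Theorem 4).

## II. Problem Formulation

A *system* has $m$ vehicles in an environment $\mathcal E$, such as a Euclidean region or the node set of a road network. Vehicle $k$ carries at most $Q_k<\infty$ tasks at once. Its travel times $d_k(x,y)\le d_{\max}$ are measurable, vanish for $x=y$ and obey the triangle inequality. They need not be symmetric.

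Tasks arrive as a Poisson process of rate $\lambda$ with i.i.d. marks, which are revealed on arrival. A mark consists of a pickup location, a delivery location, a handling time of at most $s_{\max}$ at each, and a nonempty set of eligible vehicles. The distribution of the marks is arbitrary. A task is picked up and delivered by the same vehicle. The system is empty at time $0$.

A *stop* consists of traveling to a pickup or delivery location and doing the handling there. A stop that has begun is not interrupted. A *plan* gives each vehicle a feasible sequence of stops, starting with any stop in progress and executed without pauses, that completes all outstanding tasks. Fix a positive constant
$$D\ge\big(1+\max_k Q_k\big)(d_{\max}+s_{\max}).$$
Vehicle $k$ makes at most $Q_k$ pickups in a row and holds at most $Q_k$ tasks. This gives two properties.

- **(P1)** Until a plan ends, the next completion is at most $D$ away.
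- **(P2)** From any state, all tasks that are on board or have a stop in progress can be completed within time $D$.

For a finite nonempty set $B$ of tasks, let $\tau(B)$ be $d_{\max}$ plus the least time in which an empty fleet can complete $B$ from starting positions of its choice. Let $\tau(\emptyset)=0$. The triangle inequality gives a third property.

- **(P3)** An empty fleet in any position can complete $B$ within time $\tau(B)$. The function $\tau$ is monotone and subadditive, and $\tau(B)\le D|B|$.

We often build a plan from consecutive phases. Removing the pauses between phases only makes completions earlier.

Let $B_t$ be the set of tasks arriving in $[0,t)$. By subadditivity, the *load factor*
$$\rho=\lim_{t\to\infty}\frac{\mathbb E[\tau(B_t)]}{t}=\inf_{t>0}\frac{\mathbb E[\tau(B_t)]}{t}$$
exists. For identical vehicles serving on-site tasks in a bounded convex region, it is the usual $\lambda\bar s/m$.

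Let $N(t)$ be the number of outstanding tasks. A policy is *stable* if $\sup_t\mathbb E[N(t)]<\infty$. Under any policy, (P3) gives $\tau(B_t)\le t+D+DN(t)$, so none is stable when $\rho>1$.

**Problem 1.** Determine the waiting costs for which re-optimization is stable in every system with $\rho<1$.

## III. Approach

### A. Vehicle Routing Cost Function

If task $i$ arrived at time $r_i$ and plan $\pi$ completes it at time $C_i$, its *system time* is $C_i-r_i$. Its *age* at time $t$ is $t-r_i$. The cost of the plan is
$$c_f(\pi)=\sum_i f(C_i-r_i). \tag{1}$$

We call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is continuously differentiable, strictly increasing, convex and log-concave, and the limit
$$p_f=\lim_{w\to\infty}\frac{wf'(w)}{f(w)}\in[1,\infty]$$
exists. We call it *superpolynomial* if $p_f=\infty$.

**Observation 1 (Admissible costs).** The cost $w^p$, with $p\ge1$, has $p_f=p$, and minimizing (1) is then the same as minimizing the $p$-norm of [1]. The costs $e^{\gamma w}$ and $w^pe^{\gamma w}$, with $\gamma>0$, are superpolynomial. So is the much slower $\exp(\log^2(w+e))$.

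### B. Solution Archetypes and Proposed Approach

A *re-planning rule* is any way of choosing times $0=t_0\le t_1\le\cdots\to\infty$ such that
$$t_{k+1}\le t_k+T_k+D, \tag{2}$$
where $T_k$ is the duration of the plan adopted at $t_k$. Re-planning an empty system has no effect, so (2) only limits how long the fleet can stand idle while tasks wait.

**Algorithm 1 (Re-optimization).** For $k=0,1,2,\dots$:

1. At time $t_k$, compute a plan that minimizes (1), breaking ties in any way.
2. Follow it until $t_{k+1}$.

**EVENT policy:** Re-plan at every arrival.

**BATCH policy:** Fix $\eta\in(0,1]$. Re-plan once $\lceil\eta n\rceil$ of the $n$ planned tasks are complete, and whenever a task arrives to an empty system. With $f(w)=w^p$, this is the rule of [1].

Periodic re-planning is also covered, by taking $D$ at least as large as the period.

**Proposed policy:** Keep any re-planning rule and use a superpolynomial cost. The choice $w^pe^{\gamma w}$ is close to the cost of [1] for waits well below $1/\gamma$.

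## IV. Stability Analysis

Fix a system and an admissible cost $f$.

**Assumption 1.** $\rho<1$.

Let $F(w)=\int_0^w f$ and $\ell(w)=f(w)/f'(w)$. By log-concavity, $\ell$ is nondecreasing, with a limit $\ell_\infty\in(0,\infty]$. Put $\epsilon=(1-\rho)/4$ and $\nu=\epsilon/\lambda$, and choose $L>0$ with $\mathbb E[\tau(B_L)]\le(1-3\epsilon)L$. Define
$$g=2+\frac{2L+D}{\ell_\infty},\qquad \Gamma=3ge^g\Big(\frac1D+\frac{\lambda}{\epsilon^2}\Big),\qquad \kappa=\frac1{\Gamma D}<1,$$
$$\theta=\frac{\kappa\epsilon}{64},\qquad H=\frac{2}{\theta^2},\qquad p_0=\frac{\log H}{\log(1+\theta)}>2 .$$

**Assumption 2.** $p_f>p_0$.

Every superpolynomial cost satisfies Assumption 2. If $p_f$ is finite, then $\ell_\infty=\infty$ and $g=2$, so $p_0$ depends only on $\lambda D$ and $\rho$.

Fix $R_0\ge(2L+D)/\theta$ so large that every $w\ge R_0/2$ satisfies $wf'(w)/f(w)\ge p_0$ and $2L+D+\ell(w)\le g\,\ell(w)$. For such $w$ and all $y\ge0$,
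$$f((1+\theta)w)\ge Hf(w), \tag{3}$$
$$f(w+y)\le f(w)e^{y/\ell(w)},\qquad f(w+y)-f(w)\le yf'(w)e^{y/\ell(w)}, \tag{4}$$
$$\ell(w)f(w)\le 2F(w). \tag{5}$$
Inequality (3) follows by integrating $f'/f$. Inequality (4) follows from log-concavity and $e^x-1\le xe^x$. For (5), note that $\ell(w)\le w$ and integrate the tangent to $f$ at $w$ over $[w-\ell(w),w]$.

Suppose a plan is followed until time $t$. Its *cost-to-go* and *holding rate* are
$$U(t)=\sum_{i:\,C_i>t}\big[f(C_i-r_i)-f(t-r_i)\big],\qquad h(t)=\sum_{i:\,C_i>t}f'(t-r_i),$$
where the sums run over the tasks in the plan. Along a fixed plan, $U$ is continuous and $U'=-h$ except at completions. We write $U_k$ for the cost-to-go just after the re-plan at $t_k$.

The proof measures the backlog by the scale $v$ at which $U=\Gamma F(v)$. We show that an optimal plan reduces this scale at a linear rate, and therefore ends within $(1-6\theta)v$ time units. New tasks can then be appended with system times at most $(1-4\theta)v$. By (3), their cost is too small to undo the progress.

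**The arrival stream.** Fix the time $t^*$ at which the backlog is to be bounded. Almost surely, no task arrives exactly at $t^*$. Extend the arrival process to negative times with fictitious tasks, which are used only in the following definitions.

Divide $(-\infty,t^*)$ into blocks $[t^*-jL,\,t^*-(j-1)L)$, $j\ge1$. A block with arrival set $B$ has *weight* $\tau(B)+\nu|B|$. The weights are i.i.d. with mean $\rho_1L$, where $\rho_1\le1-2\epsilon$.

Let $X$ be the continuous function with $X(t^*)=0$ that rises linearly across each block by the block's weight, and has slope $\rho_1$ after $t^*$. A time $x$ is *good* if
$$X(y)-X(x)\le(1-\epsilon)(y-x)\quad\text{for all }y\ge x.$$
A pair $(t,v)$ is *regular* if $v\ge R_0$ and
$$X(y)-X(x)\le(1-2\epsilon)(y-x)+\theta v\quad\text{whenever } t-v\le x\le y. \tag{6}$$
Finally, set
$$Z=\sup_{x\le t^*}\Big\{|X(x)-\rho_1(x-t^*)|-\tfrac{\theta^2}{16}(t^*-x)\Big\},$$
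$$R=R_0+\frac{4Z}{\theta},\qquad v(t)=R+\frac\theta2(t^*-t).$$

**Lemma 1 (Regularity of Arrivals).**

(a) $R$ has an exponential tail, and its law does not depend on $t^*$.

(b) If $t\le t^*$, $t'\ge t$ and $v(t)\le v'\le 2v(t)$, then $(t',v')$ is regular.

(c) If $(t,v)$ is regular and $t-v\le x\le x'$, the good times in $[x,x']$ have measure at least $\epsilon(x'-x)-\theta v$.

*Proof.* (a) The expression defining $Z$ is convex on each block, so only block endpoints matter. Hence $Z$ is the larger of the suprema of two random walks with drift $-\theta^2L/16$. Each weight is at most $D+\nu$ times a Poisson variable, so the increments have exponential moments. A Chernoff bound summed over the steps gives the exponential tail. The walks have the same law for every $t^*$.

(b) Put $v=v(t)$. If $x\ge t-2v$, then $t^*-x\le4v/\theta$, and so
$$|X(x)-\rho_1(x-t^*)|\le Z+\theta v/4\le\theta v/2 .$$
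Apply this at $x$ and $y$, noting that $t'-v'\ge t-2v$.

(c) We use the classical rising-sun argument. Let $\phi(x)=X(x)-(1-\epsilon)x$ and $\bar\phi(x)=\max_{y\ge x}\phi(y)$. The good times are those at which $\phi=\bar\phi$. The function $\bar\phi$ is nonincreasing and is locally constant away from good times. It is $1$-Lipschitz because $X$ is nondecreasing. The required measure is therefore at least
$$\bar\phi(x)-\bar\phi(x')\ge\phi(x)-\max_{y\ge x'}\phi(y)\ge\epsilon(x'-x)-\theta v,$$
where the last step uses (6). ∎

From here on, the argument is deterministic.

**Lemma 2 (Bounding Cost-to-Go by Holding Rate).** Suppose the plan adopted at some $t_k\le t^*$ is followed until time $t$. If $a\ge R_0/2$, the time $t-a$ is good and $U(t)\ge\Gamma F(a)$, then $h(t)>f(a)/D$.

*Proof.* Assume that $h(t)\le f(a)/D$. The remainder of an optimal plan is optimal for its remaining tasks. It therefore suffices to find a continuation with cost-to-go less than $\Gamma F(a)$.

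Write $\ell=\ell(a)$. Call a remaining task *old* if its age exceeds $a$, and *young* otherwise. There are at most $h(t)/f'(a)\le\ell/D$ old tasks. The continuation first empties the fleet as in (P2), then serves the remaining old tasks, and then serves the remaining young tasks block by block in chronological order.

By (P3), all old tasks are complete within $D+\ell\le g\ell$. By (4), the monotonicity of $\ell(\cdot)$ and (5), their cost-to-go is at most
$$g\ell e^g h(t)\le 2ge^gF(a)/D .$$

Suppose there are young tasks, and let $x_0$ be the left end of the block containing $t-a$. Since $t-a$ is good, the slope of $X$ on this block is at most $1-\epsilon$. Hence $x_0$ is also good.

Consider the $n$th young task in order of arrival. Let its block be $[b-L,b)$, and put $S=X(b)-X(x_0)$. Then
$$\nu n\le S\le(1-\epsilon)(b-x_0).$$
The task is completed by time $t+D+\ell+S$, and $t\le x_0+L+a$. Its system time is thus at most
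$$a+2L+D+\ell+S-(b-x_0)\le a+g\ell-\epsilon S\le a+g\ell-\epsilon\nu n .$$
Comparing the sum over $n$ with an integral, and using (4) and (5), the young tasks cost at most
$$\frac{F(a+g\ell)}{\epsilon\nu}\le\frac{F(a)+g\ell e^gf(a)}{\epsilon\nu}\le\frac{\lambda}{\epsilon^2}(1+2ge^g)F(a).$$
The two contributions add up to less than $\Gamma F(a)$. ∎

We will apply the next lemma both to a single plan and to the actual trajectory.

**Lemma 3 (Linear Decay of the Scale).** Let $(t,v)$ be regular. Let $Y$ be continuous, nonincreasing and piecewise continuously differentiable on $[t,t+v/2]$, with $Y(t)\le\Gamma F(v)$. Suppose that for all but finitely many $s$, and all $a\ge v/2$,
$$s-a\text{ good and }Y(s)\ge\Gamma F(a)\quad\Longrightarrow\quad -Y'(s)\ge f(a)/D. \tag{7}$$
Then $Y(t+v/2)\le\Gamma F((1-8\theta)v)$.

*Proof.* Suppose not. Then $u(s)=F^{-1}(Y(s)/\Gamma)$ stays in $((1-8\theta)v,\,v]$. The function $\xi(s)=s-u(s)$ has $\xi'\ge1$, so it sweeps a subinterval of $[t-v,\infty)$ of length at least $v/2$. By Lemma 1(c), the good times in this subinterval have measure at least $\epsilon v/4$.

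Whenever $\xi(s)$ is good, (7) with $a=u(s)$ gives $-u'\ge\kappa$. Hence
$$-u'\ge\frac{\kappa}{1+\kappa}(1-u')\ge\frac\kappa2\,\xi' .$$
Integrating over these $s$ shows that $u$ falls by at least $\kappa\epsilon v/8=8\theta v$, a contradiction. ∎

**Lemma 4 (Plan Duration and the Cost of New Tasks).** Let $t_k\le t^*$, let $(t_k,v)$ be regular, and suppose $U_k\le\Gamma F(v)$. Then:

(a) $T_k\le(1-6\theta)v$.

(b) If $t_{k+1}\le t^*$ and $n$ tasks arrive in $(t_k,t_{k+1}]$, the re-plan at $t_{k+1}$ raises the cost-to-go by an amount between $0$ and $nf((1-4\theta)v)$.

*Proof.* (a) Imagine following the plan with no further re-planning. By Lemmas 2 and 3, its cost-to-go at time $t_k+v/2$ is at most
$$\Gamma F((1-8\theta)v)\le\Gamma v\,f((1-8\theta)v).$$
Suppose $T_k>(1-6\theta)v$. By (P1), at least $\theta v/D$ tasks are completed after $t_k+(1-7\theta)v$. By convexity and (3), each contributes at least
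$$f((1-7\theta)v)-f(v/2)\ge(H-1)f((1-8\theta)v)$$
to that cost-to-go. This is impossible, because $(H-1)\theta\ge1/\theta>\Gamma D$.

(b) Deleting the new tasks from the new plan delays no old task, and the remainder of the old plan was optimal for the old tasks. So the change is nonnegative.

For the upper bound, finish the old plan and then serve the new tasks block by block. By (2), this second phase can start by time $t_k+T_k+D$. Let $x_0$ be the left end of the block containing $t_k$. By (6), a new task in block $[b-L,b)$ has system time at most
$$t_k+T_k+D+X(b)-X(x_0)-(b-L)\le T_k+D+2L+\theta v\le(1-4\theta)v .$$
The optimal plan costs no more than this one. ∎

Call an index $k$ *safe* if $t_k\le t^*$ and $U_k\le\Gamma F(v(t_k))$.

**Lemma 5 (One Stage).** Let $k$ be safe, put $t=t_k$ and $v=v(t)$, and suppose $t+2v\le t^*$. Let $k'$ be the first index with $t_{k'}\ge t+v/2$. Then $t_{k'}\le t+2v$, the index $k'$ is safe, and along the actual trajectory
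$$\int_t^{t_{k'}}h(s)\,ds\le2\Gamma v\,f(2v). \tag{8}$$

*Proof.* By (6), the number of arrivals in $(t,t+2v]$ is at most
$$\frac{X(t+2v+L)-X(t-L)}{\nu}\le\frac{3v}{\nu}\le\Gamma v .$$
Put $v^+=(1+\theta)v$ and $\bar J=\Gamma v f((1-3\theta)v)$. By (3), $\bar J\le\Gamma\theta vf((1-2\theta)v)$. Consequently,
$$\Gamma F(v)+\bar J\le\Gamma F(v^+),\qquad \Gamma F((1-8\theta)v)+\bar J\le\Gamma F((1-\theta)v). \tag{9}$$

We show by induction on $j=k,\dots,k'$ that $t_j\le t+2v$ and that the jumps of $U$ at re-plans $k+1,\dots,j$ total at most $f((1-3\theta)v)$ per arrival in $(t,t_j]$. This is trivial for $j=k$.

Suppose it holds for some $j<k'$. The jumps so far total at most $\bar J$, so $U_j\le\Gamma F(v^+)$ by (9). The pair $(t_j,v^+)$ is regular by Lemma 1(b). Lemma 4(a) gives $T_j\le v$, and hence
$$t_{j+1}\le t+v/2+v+D\le t+2v\le t^*.$$
Lemma 4(b) bounds the next jump by $f((1-4\theta)v^+)\le f((1-3\theta)v)$ per new task. This completes the induction.

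Let $Y(s)$ be the actual cost-to-go at time $s$ minus the sum of its jumps since re-plan $k$. Then $Y$ is continuous, $Y'=-h$ and $Y\le U$. Lemma 2 therefore gives (7). By Lemma 3 and (9),
$$U_{k'}\le Y(t+v/2)+\bar J\le\Gamma F((1-\theta)v)\le\Gamma F(v(t_{k'})).$$
Finally, the integral in (8) is at most $U_k+\bar J\le\Gamma F(v^+)\le2\Gamma vf(2v)$. ∎

**Theorem 1 (Stability of Re-optimization).** Consider a system with $\rho<1$ and an admissible cost with $p_f>p_0$, in particular any superpolynomial cost. Let $A(t)$ be the age of the oldest outstanding task, or $0$ if there is none. There are constants $b_1,b_2>0$ such that, under every re-planning rule and every way of breaking ties,
$$\mathbb P(N(t)>x)\le b_1e^{-b_2x},\qquad \mathbb P(A(t)>x)\le b_1e^{-b_2\sqrt x}$$
for all $t,x\ge0$. In particular, Algorithm 1 is stable.

*Proof.* Call a task outstanding at $t^*$ *stale* if it arrived before $t^*-16R$. By the definition of $Z$, the number of other outstanding tasks is at most
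$$\frac{X(t^*)-X(t^*-17R)}{\nu}\le\frac{18R}{\nu}.$$

The index $0$ is safe. Applying Lemma 5 repeatedly, we reach a safe index $k$ with $t^*-t_k<2v(t_k)$. The definition of $v(\cdot)$ then gives $v(t_k)\le2R$ and $t^*-t_k\le4R$. If $k=0$, there are no stale tasks.

Otherwise, let $t$ be the start of the last stage and put $v=v(t)$. Then $v\le v(t_k)/(1-\theta)\le3R$ and $t^*-t\le10R$. Each stale task $i$ had age $w_i\ge6R\ge2v$ at time $t$, and was in every plan of the stage. The stage lasted at least $v/2$, so (8) gives
$$\sum_{i\text{ stale}}f'(w_i)\le4\Gamma f(2v).$$
Since $p_0>2$, every $w\ge2v$ satisfies
$$f'(w)\ge\frac{2f(w)}{w}\ge \frac{f(2v)\,w}{2v^2}.$$
Therefore $\sum_{i\text{ stale}}w_i\le8\Gamma v^2$. This bounds both the number of stale tasks and their ages:
$$N(t^*)\le(18/\nu+12\Gamma)R,\qquad A(t^*)\le16R+72\,\Gamma R^2 .$$
The theorem now follows from Lemma 1(a). ∎

The blocks and constants above are used only in the proof. With a superpolynomial cost, the policy needs no information about the arrival rate or the distribution of tasks.

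## V. Instability Results

Throughout this section, $f$ is admissible and $p=p_f<\infty$. Integrating $f'/f$ shows that, for each fixed $c>0$,
$$\frac{f(cw)}{f(w)}\to c^p,\qquad\frac{f'(cw)}{f'(w)}\to c^{p-1}\qquad(w\to\infty). \tag{10}$$

Both examples have one vehicle with unit speed and unit capacity. We break ties so that tasks with identical marks are served in order of arrival. By convexity this is optimal, and it is forced when $f$ is strictly convex.

### A. Example 1: EVENT on a directed road network

Given $\rho\in(0,1)$, put $\mu=\rho/5$. Choose $\beta\in(0,\mu/8]$, then the integer $K$, and then an integer $M$, so that
$$24\cdot192^{p-1}\beta<\Big(\frac\mu2\Big)^{p+1},\qquad K=\Big\lceil3\Big(\frac{16}\beta\Big)^{p-1}\Big\rceil,\qquad M>\frac{2K}{\mu}\Big(\frac6{\mu\beta}\Big)^{p-1}. \tag{11}$$
Choose $K'$ so large that a binomial variable with parameters $K'$ and $1-e^{-\mu/2}$ is less than $M$ with probability at most $\beta/4$.

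**Network:** A one-way *main street* of $K$ equal edges and total length $\mu/2$ ends at a junction. Three one-way roads lead from the junction back to the start of the main street.

- The *short road* is one edge of length $\mu/2$.
- The *medium road* has $K'$ equal edges of total length $\mu/2$, followed by an edge of length $1$.
- The *long road* has an edge of length $1+\mu/2$, followed by an edge of length $1$.

The vehicle starts at the junction and travels along shortest paths. Its route is a sequence of *laps*, each consisting of one road followed by the main street. Short, medium and long laps last $\mu$, $1+\mu$ and $2+\mu$.

**Demand:** Each task is a ride along one edge, with no handling time.

- *Main tasks* arrive at rate $2$ on each edge of the main street.
- *Side tasks* arrive at rate $\mu$ on each of the first $K'$ edges of the medium road.
- *Remote tasks* arrive at rate $\mu$ on the last edge of the long road.

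Per unit of time, it is asymptotically necessary and sufficient to drive $2$ laps, of which $\mu$ are medium and $\mu$ are long. The load factor is thus $2\mu+\mu+2\mu=\rho$.

The instability arises as follows. When many remote tasks wait, the plan intends to carry the main tasks for free on its long laps, so the main queues are allowed to grow old. The plan must also contain a medium lap. That lap reaches the main street sooner than a long one, so it is scheduled first. By the time it ends, new side tasks have arrived and the same choice is made again.

To make this precise, suppose the vehicle is empty and free at the junction. A plan determines a sequence of laps, the last one extended if necessary, with tasks assigned to edge traversals. Conversely, any such sequence and assignment gives a plan that is no worse.

An optimal plan never traverses an edge empty while a task of that edge remains, since carrying the task would advance it and delay no other. Hence the $i$th task in each main queue is delivered in lap $i$, and the first medium lap serves every nonempty side queue. When we alter a sequence of laps below, the $i$th main tasks stay in the $i$th lap of the sequence, while side and remote tasks move with their laps.

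**Lemma 6 (The First Lap).** Suppose the vehicle is empty and free at the junction, and all ages are at most $z$. For all sufficiently large $z$:

(a) If at least $\mu z/2$ remote tasks wait, and each main queue holds at most $3\beta z$ tasks, all of age at most $3\beta z$, then the optimal plan does not begin with a short lap.

(b) If each main queue holds at least $\beta z/2$ tasks of age at least $\beta z/8$, and at least $M$ side queues are nonempty, then the optimal plan does not begin with a long lap.

*Proof.* (a) Suppose the first lap is short, and delete it. At least $\mu z/2>3\beta z$ laps remain, which is enough for the main tasks. Each main task is delayed by at most $2$ and has new system time at most $3\beta z+9\beta z$. The loss is at most
$$6K\beta z\,f'(12\beta z).$$
All other tasks advance by $\mu$. At least $\mu z/4$ remote tasks have new system time at least $\mu z/2$, so the gain is at least
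$$(\mu^2z/4)\,f'(\mu z/2).$$
Divide both bounds by $zf'(z)$ and apply (10). The first tends to $6K\beta(12\beta)^{p-1}\le24\cdot192^{p-1}\beta$, and the second to $(\mu/2)^{p+1}$. By (11), the deletion lowers the cost, a contradiction.

(b) Let lap $j$ be the first medium lap. Suppose $j>\beta z/2$, and swap laps $j-1$ and $j$. At least $M$ side tasks advance by at least $\mu$, for a gain of at least $M\mu f'(\mu j/2)$. The only tasks delayed are up to $K$ main tasks or one remote task. Each is delayed by at most $2$ and has new system time at most $z+3j\le3j/\beta$. The loss is at most $2Kf'(3j/\beta)$, which is less than the gain by (10) and (11). Hence $j\le\beta z/2$.

Now suppose the first lap is long. Then for some $i<j$, lap $i$ is long and lap $i+1$ is not. Swap them. The $K$ main tasks in position $i$ have age at least $\beta z/8$ and advance by at least $1$, for a gain of at least $Kf'(\beta z/8)$. Only one remote task is delayed, by at most $2$, and its new system time is at most $2z$. The loss is at most $2f'(2z)$. By (10) and (11), this is again less than the gain. ∎

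**Theorem 2 (Instability of EVENT at Any Load).** Let $f$ be admissible with $p_f<\infty$, and let $\rho\in(0,1)$. In the system above, which has load factor $\rho$, EVENT is unstable. With positive probability, $N(t)\ge\rho t/10$ for all large $t$.

*Proof.* Let $n_0$ be large, and write $z=n_0+t$. Call a slot $(i/2,(i+1)/2)$ *quiet* if fewer than $M$ side edges receive an arrival in it. Slots are quiet independently, each with probability at most $\beta/4$. Consider the following event.

1. The first arrival is remote. During $[0,1]$, exactly $\lceil\mu n_0\rceil$ remote tasks arrive, and exactly $\lceil2\beta n_0\rceil$ tasks arrive on each main edge.
2. For all $t\ge1$, the number of arrivals by time $t$ on each main edge is within $\beta z/8$ of $2\beta n_0+2t$. The number of remote arrivals is within $\beta z/8$ of $\mu z$.
3. For all $t\ge1$, at most $\beta z$ slots in $[1,t]$ are quiet.

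Condition 1 has positive probability. Given condition 1, the strong law of large numbers shows that the other two hold with probability tending to one as $n_0\to\infty$. Fix a large $n_0$ and work on this event.

Under EVENT, each stop begins a plan that is optimal for all tasks then outstanding. So if all main queues are nonempty, a lap serves one task from each and ends with the vehicle empty and free at the junction. The first lap also has this property, because its first stop ends after time $1$.

Let $t$ be the time at which lap $P\ge1$ ends, and put $q=2\beta n_0+2t-P$. We prove by induction on $P$ that every lap so far has served one task from each main queue, and that
$$q\ge2\beta z-1. \tag{12}$$
This holds for $P=1$, since then $t\ge2$. Suppose it holds up to $P$. Each main queue then has length within $\beta z/8$ of $q$, and hence at least $\beta z$.

*Long laps are rare.* Suppose $t\ge\beta z$. By condition 2, at most $\beta z/2$ tasks arrived on each main edge in the last $\beta z/8$ time units. The main queues therefore satisfy the hypothesis of Lemma 6(b). Every side task that arrived in $(t-1,t]$ is still waiting, because the return from a side edge takes more than one time unit. So a long lap can begin at $t$ only if a slot in $(t-1,t]$ is quiet.

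The same reasoning applies to every earlier lap that began at or after time $\beta z$. Long laps begin at least $2$ apart, so at most $\beta z/2+1+\beta z$ of them have begun by time $t$. It follows that
$$\text{at least }\ \mu z-2\beta z\ge3\mu z/4\ \text{ remote tasks are waiting.} \tag{13}$$

*The main queues stay long.* If the next lap lasts $\Delta$, then $q-2\beta z$ changes by $2(1-\beta)\Delta-1\ge-1$. So (12) persists if $q>2\beta z$.

Suppose instead that $q\le2\beta z$. Each main queue then holds at most $3\beta z$ tasks, and we claim that all have age at most $3\beta z$. This is immediate if $t<2\beta z+1$. Otherwise, more than $3\beta z$ tasks arrived on each main edge in the last $2\beta z$ time units, and each queue is served in order of arrival. By (13) and Lemma 6(a), $\Delta\ge1$. Thus $q-2\beta z$ increases, which completes the induction.

Statement (13) therefore holds at the end of every lap. A lap lasts less than $3$ and serves at most one remote task. Hence $N(t)\ge\mu t/2$ for all large $t$. ∎

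### B. Example 2: BATCH between two stations

Given $\eta\in(0,1]$, choose $d\in(0,1/10]$ with
$$2dp\,5^{p-1}<(\eta/8)^p. \tag{14}$$
There are two stations on a line, at distance $d$. *Light* tasks go from the first to the second and need no handling. *Heavy* tasks go from the second to the first and need one unit of handling at delivery. Each type arrives at rate $\lambda_0=1/(1+5d/2)$. Alternating the two types is the most efficient way to serve them, so
$$\rho=\lambda_0(1+2d)<1 .$$

Assign a nominal *work* of $3d/2$ to each light task and $1+3d/2$ to each heavy task. Work arrives at rate $\lambda_0(1+3d)=1+\delta$, where $0<\delta<1/2$.

**Lemma 7 (Inefficient Fragments).** Suppose BATCH re-plans with $n$ outstanding tasks, all of age at most $3n$. If $n$ is sufficiently large, the fragment it then executes removes no more work than its duration.

*Proof.* We first show that fewer than $\eta n/8$ heavy tasks precede the last light task, if there is one. Otherwise, move that light task to the front of the plan. By convexity, it gains at least $f(\eta n/8)-f(2d)$. Every other task is delayed by at most $2d$ and has new system time at most $5n$, so the loss is at most $2dnf'(5n)$. After division by $f(n)$, the gain tends to $(\eta/8)^p$ and the loss to $2dp\,5^{p-1}$. By (14), this contradicts optimality.

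The plan therefore changes task type at most $\eta n/4+1$ times. Among its first $n'=\lceil\eta n\rceil$ tasks, at least $n'/2$ consecutive pairs have equal types, and each such pair needs an empty crossing. The fragment thus spends at least $3dn'/2$ on travel, in addition to one unit for each heavy task. ∎

**Theorem 3 (Instability of BATCH).** Let $f$ be admissible with $p_f<\infty$, and let $\eta\in(0,1]$. In the system above, which has $\rho<1$, BATCH is unstable. With positive probability, $N(t)\ge\delta t/40$ for all large $t$.

*Proof.* Again write $z=n_0+t$. For large $n_0$, the following event has positive probability. The first arrival is heavy, and $n_0$ more heavy tasks arrive by time $1$. For all $t\ge1$, the number of arrivals of each type in $(1,t]$ is within $\delta z/32$ of $\lambda_0(t-1)$.

On this event, the first fragment consists of one task and ends after time $1$. We show by induction that Lemma 7 applies at every later re-plan. Consider one at time $t$, with $n$ outstanding tasks. The preceding fragments, apart from the first, removed at most $t-1$ work. The outstanding work is therefore at least
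$$n_0+\delta(t-1)-\delta z/16\ge\delta z/2,$$
so $n\ge\delta z/4$.

If an outstanding task has age $w>1$, then all tasks of its type that arrived in the last $w-1$ time units are outstanding. Hence
$$n\ge\lambda_0(w-1)-\delta z/16\ge\tfrac45(w-1)-n/4,$$
which gives $w\le3n$. This completes the induction.

Finally, take any time $s$ after the first fragment. Each task takes at most $2$ time units, so the next re-plan occurs at some $t\le s+2N(s)$. With $z=n_0+t$, at most $4N(s)+\delta z/8$ tasks arrive in $(s,t]$. Thus
$$\delta z/4\le N(t)\le5N(s)+\delta z/8,$$
and $N(s)\ge\delta s/40$. ∎

We can now answer Problem 1 for admissible costs.

**Theorem 4 (Characterization).** Let $f$ be admissible and $\eta\in(0,1]$. The following are equivalent, where stability is required for every way of breaking ties.

1. $f$ is superpolynomial.
2. Algorithm 1 is stable in every system with $\rho<1$, under every re-planning rule.
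3. EVENT is stable in every system with $\rho<1$.
4. BATCH with parameter $\eta$ is stable in every system with $\rho<1$.

*Proof.* Statement 1 implies 2 by Theorem 1, and 2 contains 3 and 4 as special cases. If 1 fails, then 3 fails by Theorem 2 and 4 fails by Theorem 3. ∎

## VI. Conclusion

Among admissible waiting costs, the superpolynomial ones are exactly those that make re-optimization stable in all pickup-and-delivery systems of our model with $\rho<1$. They do so under every re-planning rule. A fixed $p$-norm has no such guarantee under either event-triggered or batch re-planning, but multiplying $w^p$ by $e^{\gamma w}$ restores it. The counterexamples lie outside the planar on-site model of [1] and do not contradict the result stated there.

The analysis assumes exact optimization and handling times known on arrival. Its constants are not optimized, and the network in Example 1 is very large. Three questions remain open here: whether Theorem 1 extends to uncertain durations, whether event-triggered $p$-norm re-planning with $p>1$ can fail under Euclidean travel times, and how small an exponent suffices for a given system.

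## References

[1] A. Botros, B. Gilhuly, N. Wilde, A. Sadeghi, J. Alonso-Mora, and S. L. Smith, "Optimizing task waiting times in dynamic vehicle routing," arXiv:2307.03984, 2023.

[2] H. N. Psaraftis, "A dynamic programming solution to the single vehicle many-to-many immediate request dial-a-ride problem," *Transportation Science*, vol. 14, 1980.

[3] J. Alonso-Mora, S. Samaranayake, A. Wallar, E. Frazzoli, and D. Rus, "On-demand high-capacity ride-sharing via dynamic trip-vehicle assignment," *Proc. National Academy of Sciences*, vol. 114, 2017.

[4] F. Ferrucci and S. Bock, "A general approach for controlling vehicle en-route diversions in dynamic vehicle routing problems," *Transportation Research Part B*, vol. 77, 2015.

[5] D. J. Bertsimas and G. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Operations Research*, vol. 39, 1991.

[6] M. Pavone, E. Frazzoli, and F. Bullo, "Adaptive and distributed algorithms for vehicle routing in a stochastic and dynamic environment," *IEEE Trans. Automatic Control*, vol. 56, 2011.

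[7] K. Treleaven, M. Pavone, and E. Frazzoli, "Asymptotically optimal algorithms for pickup and delivery problems with application to large-scale transportation systems," arXiv:1202.1327, 2012.

[8] D. Hauptmeier, S. O. Krumke, and J. Rambau, "The online dial-a-ride problem under reasonable load," in *Proc. CIAC*, LNCS 1767, 2000, pp. 125–136.

[9] M. Bramson, "Instability of FIFO queueing networks with quick service times," *Annals of Applied Probability*, vol. 4, 1994.

[10] R. Zhang, F. Rossi, and M. Pavone, "Model predictive control of autonomous mobility-on-demand systems," arXiv:1509.03985, 2015.

[11] D. Kang and M. W. Levin, "Maximum-stability dispatch policy for shared autonomous vehicles," *Transportation Research Part B*, vol. 148, 2021.

[12] R. Schoeffauer and G. Wunder, "Model-predictive control for discrete-time queueing networks with varying topology," arXiv:2004.01985, 2020.

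[13] S. Shakkottai and A. L. Stolyar, "Scheduling for multiple flows sharing a time-varying channel: The exponential rule," *AMS Translations, Series 2*, vol. 207, 2002.

[14] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[15] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Automatic Control*, vol. 53, 2008.
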